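# The Optimal Leakage Rate of Additive Perturbations in Graph Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph federated learning (GFL), servers protect their clients by adding locally generated noise to the models they exchange. We determine how much privacy such noise can provide when gradients are not clipped. The noise may have any distribution, any correlation in time, and any subexponential size. We show that the privacy parameter must still grow linearly with the number of iterations, at a rate set by the largest eigenvalue of an explicit matrix built from the graph. We then construct echo-cancelling perturbations, which attain this rate, including its constant, as the condition number tends to one. Both results cover a class of linear algorithms that contains GFL, exact diffusion and gradient tracking. For $P$ servers, small step-sizes and condition number near one, graph homomorphic perturbations leak at least about $2P$ times faster than the optimum.

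## I. Introduction

Graph federated learning (GFL) [1] replaces the single server of federated averaging [2] by several servers joined by a graph. Since the models sent along the edges depend on the clients' data, Rizk, Vlaski and Sayed [1] mask them with graph homomorphic perturbations [3]. They do not clip the gradients. Instead, they argue that the gradients stay bounded [1, Lemma 4], and conclude that noise of standard deviation $O(n^2/\epsilon)$ makes $n$ iterations $\epsilon$-differentially private [1, Theorem 2]. That gradient bound leaves out the injected noise. The noise sent by one server enters the models of its neighbours, whose next gradients reveal their Hessians applied to that noise. A larger noise therefore strengthens the signal along with the mask.

This leads us to ask how much privacy can be recovered by choosing the noise better. It could be non-Gaussian, unequal across links, correlated in time, or partly hidden inside the servers. Suppose the models have dimension $M$, each server uses $L$ agents per round, and the Hessians lie between $I$ and $(1+\kappa)I$. We prove that the smallest possible growth of $\epsilon$ per iteration is

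$$(1+O(\sqrt\kappa))\,\frac{M\kappa^2}{2L^2}\,\lambda .$$

For GFL with step-size $\mu$ and combination matrix $A$, the number $\lambda$ is the largest eigenvalue of the matrix with zero diagonal and off-diagonal entries

$$\mu^2\sum_{t\ge1}(1-\mu)^{2t-2}\,[(A^t)_{pm}]^2,$$

and the error term is uniform over graphs, step-sizes and dimensions. The lower bound also holds at finite horizons, including when $\epsilon<1$.

Several earlier works touch on this question. The authors of [1] later obtained an upper bound on $\epsilon$ that is linear in time and holds with high probability [4], with constants that depend on the size of the iterates. The closest published lower bound we know is due to Nozari, Tallapragada and Cortés [5, Proposition IV.2]. It rules out pure privacy over an infinite horizon for stable algorithms with independent Laplace or Gaussian noise of decaying scale. It gives no rate and does not cover large or correlated noise. A privacy cost caused by curvature also appears in objective perturbation [6]. The correlated-noise schemes of [7], [8] use clipping and shared randomness, and so lie outside our model.

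We borrow several ideas. Identifying a system from the independence of its inputs is the principle of blind source separation [9]. Our main tool is the sharp Young inequality [10], [11], used in the spirit of Lieb's proof of the entropy power inequality [12]; see [13] for related entropy inequalities. Equalizing interference with a Perron vector is classical in power control [14], and the approximation of causal convolutions by weighted cyclic ones appears in [15].

## II. Graph Federated Architecture

There are $P\ge2$ servers. At iteration $i$, server $p$ selects $L$ agents, each of which draws a sample. We write $J_{p,i}$ for the average of the resulting $L$ losses on $\mathbb R^M$. As in [1, Definition 1], we condition on the selections and draws, and require privacy for each such pattern. With one local epoch, and after the client masks have cancelled, the recursion of [1] is

$$\psi_{p,i}=w_{p,i}-\mu\nabla J_{p,i}(w_{p,i}),\qquad w_{p,i+1}=\sum_m a_{pm}(\psi_{m,i}+g_{pm,i}).\tag{1}$$

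Here $w_{p,1}=0$ and $0<\mu\le1/2$. The matrix $A=[a_{pm}]$ is symmetric and doubly stochastic, with positive diagonal and connected graph. Server $m$ sends $\psi_{m,i}+g_{pm,i}$ to each neighbour $p\ne m$, while $g_{mm,i}$ stays hidden.

We analyze the more general recursion

$$\begin{aligned}
w_{p,i}&=C_ps_{p,i}+g^w_{p,i},\qquad h_{p,i}=\nabla J_{p,i}(w_{p,i}),\\
y_{p,i}&=D_ps_{p,i}+E_ph_{p,i}+g^y_{p,i},\\
s_{p,i+1}&=F_ps_{p,i}+B_ph_{p,i}+\sum_{m\ne p}G_{pm}y_{m,i}+g^s_{p,i},
\end{aligned}\tag{2}$$

with $s_{p,1}=0$. The state $s_{p,i}$ and the outgoing messages $y_{p,i}$ are finite lists of vectors in $\mathbb R^M$. The fixed real matrices in (2) form linear combinations of these vectors. The *transcript* consists of all messages for $1\le i\le n$.

## III. Privacy Analysis

### A. Modeling Conditions

**Assumption 1 (Losses).** Every loss $Q$ is twice differentiable, with $I\preceq\nabla^2Q\preceq(1+\kappa)I$ and $\|\nabla Q(0)\|\le1$, where $0<\kappa\le1$. We set $\Delta=\kappa/L$.

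These losses satisfy the convexity, smoothness and model drift conditions of [1]. A lower bound for them applies to every larger class.

**Assumption 2 (Local noise).** The noise sequences of different servers are independent, and their laws do not depend on the data. The joint law of all noises generated by one server is arbitrary and may depend on $n$.

To describe the algorithm, remove the noise from (2) and substitute $h_{p,i}=w_{p,i}+X_{p,i}$, with $X_i=0$ for $i\le0$. By linearity,

$$w_i=(S*X)_i=\sum_{t\ge1}S_tX_{i-t}$$

for some $P\times P$ matrices $S_t=[S_{pm,t}]$. For $0<r\le1$, define

$$\Gamma_{pm}(r)=\mathbf 1_{p\ne m}\sum_{t\ge1}r^{2t}S_{pm,t}^2,\qquad N_{pm}=\sum_{t\ge1}|S_{pm,t}|,\qquad \Theta=\max_p\sum_mN_{pm}.$$

Let $\lambda(r)$ be the largest eigenvalue of $\Gamma(r)$, and write $\Gamma=\Gamma(1)$ and $\lambda=\lambda(1)$.

**Assumption 3 (Algorithm).** The matrices $S_t$ are symmetric, $\Theta<\infty$, and $\Gamma$ is irreducible. Moreover, the first rows $D_p^1,E_p^1$ of $D_p,E_p$ satisfy $E^1_p\ne0$, and $F_p-B_pD_p^1/E_p^1$ has spectral radius at most one.

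The last condition says that the gradients can be recovered from noiseless messages without exponential amplification. For (1), that matrix is zero, and

$$S_t=-\mu(1-\mu)^{t-1}A^t,\qquad \Theta=1.\tag{3}$$

Exact diffusion [16] and gradient tracking [17] also satisfy the assumption for symmetric weights and stable step-sizes. For gradient tracking, the tracking variable is listed as the first message.

**Definition 1 (Privacy).** The algorithm is $(\epsilon,\delta)$-private at time $n$ if, whenever two datasets differ in the losses of one agent, their transcript laws satisfy $\mathsf P(\mathcal S)\le e^\epsilon\mathsf Q(\mathcal S)+\delta$ for every event $\mathcal S$.

### B. A Lower Bound for All Perturbations

We first reduce the many noises of a server to one. An eavesdropper can run a copy of server $p$, starting from $\hat s_{p,1}=0$:

$$\begin{aligned}
\hat w_{p,i}&=C_p\hat s_{p,i},\qquad \hat h_{p,i}=(y^1_{p,i}-D_p^1\hat s_{p,i})/E_p^1,\\
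\hat s_{p,i+1}&=F_p\hat s_{p,i}+B_p\hat h_{p,i}+\sum_{m\ne p}G_{pm}y_{m,i}.
\end{aligned}$$

Define the *equivalent noise* $X_p=\hat h_p-\hat w_p$ and the *offsets* $o_p=y_p-D_p\hat s_p-E_p\hat h_p$.

**Lemma 1 (Equivalent noise).** The sequences $\hat h_p-h_p$, $\hat w_p-w_p$ and $o_p$ are linear functions of the noise of server $p$ alone. These functions do not depend on the data, and their coefficients grow at most polynomially in $n$. The transcript and $(X,o)$ determine each other, and $\hat w-S*X$ is a linear function of $o$.

*Proof.* The incoming messages cancel in $\hat s_p-s_p$. This difference obeys a recursion with matrix $F_p-B_pD_p^1/E_p^1$, driven by the noise of server $p$, which gives the first two claims. The copies together form the noiseless network with gradients $\hat w+X$ and with $o$ added to the messages, which gives the rest. ∎

Let $\sigma\ge1$ be such that, when all losses equal $\frac12\|w\|^2$, all entries of $X$ lie in $[-\sigma,\sigma]$ with probability at least $1-\delta$. For (1), these entries are at most $3/\mu$ times the largest noise entry in absolute value.

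**Theorem 1 (Leakage of every perturbation).** Let Assumptions 1–3 hold, with $\Delta\Theta\le1/2$ and $0<\delta\le1/(8P)$. Set

$$\eta=\frac{\delta}{nPM^{3/2}(1+\Theta)\sigma},\qquad r=\eta^{1/n},\qquad \rho=(1-\Delta\Theta)^5\,\frac{nM\Delta^2\lambda(r)}2 .$$

If the algorithm is $(\epsilon,\delta)$-private at time $n$, then

$$\epsilon\ge\rho-2\sqrt\rho .$$

If also $\epsilon\le1$ and $\delta\le\epsilon^2/(60P)$, then $\epsilon\ge\sqrt\rho/2$.

*Proof.* See Appendix B. ∎

The size of the noise enters only through $\sigma^{1/n}$. For GFL, we have $r\ge e^{-\mu}$ once $n\ge\mu^{-1}\log(1/\eta)$, so the bound already acts on the time scale of convergence. If $\Delta\Theta>1/2$, the theorem can be applied with a smaller $\kappa$.

### C. Echo-Cancelling Perturbations

The diagonal of $\Gamma$ is zero, so Theorem 1 charges a server only for the noise of the others. To match it, each server should remove the echo of its own noise before evaluating a gradient.

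Let server $p$ draw independent $\xi_{p,i}\sim\mathcal N(0,\sigma_p^2I)$ and compute its echo $\gamma_p=S_{pp}*\xi_p$. It then uses

$$g_p^w=-\gamma_p,\qquad g_p^y=E_p(\xi_p+\gamma_p),\qquad g_p^s=B_p(\xi_p+\gamma_p).\tag{4}$$

For GFL, this produces the same models and messages as (1) with

$$g_{mp,i}=(1-\mu)\gamma_{p,i}-\mu\xi_{p,i}-\mathbf 1_{m=p}\,\frac{\gamma_{p,i+1}}{a_{pp}} .$$

**Theorem 2 (Privacy of echo cancellation).** Let Assumptions 1 and 3 hold, with $\kappa\Theta<1$ and $0<\delta<1$. There are variances $\sigma_p^2$ and a time $n_0$, none depending on $L$, such that (4) is $(\epsilon,\delta)$-private at every time $n\ge n_0$, with

$$\epsilon=\bar\rho+2\sqrt{\bar\rho\log(2/\delta)},\qquad \bar\rho=(1-\sqrt{\kappa\Theta})^{-5}\,\frac{nM\Delta^2\lambda}2 .$$

*Proof.* See Appendix C. ∎

Fix $0<\delta\le1/(8P)$. Consider sequences of noise laws, one for each horizon, that satisfy Assumption 2 and whose largest entry is $e^{o(n)}$ with probability tending to one. Let $\epsilon(n)$ be their best privacy parameter, and let $\Lambda^\star$ be the infimum of $\limsup_n\epsilon(n)/n$ over all such sequences.

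**Corollary 1 (Optimal leakage rate).** Under the conditions of both theorems,

$$(1-\kappa\Theta/L)^5\le\frac{\Lambda^\star}{M\kappa^2\lambda/(2L^2)}\le(1-\sqrt{\kappa\Theta})^{-5}.$$

*Proof.* By Lemma 1, we may take $\sigma=e^{o(n)}$ in Theorem 1. Then $r\to1$ and $\lambda(r)\to\lambda$. The noise in Theorem 2 has bounded variance and is therefore admissible. ∎

With clipped gradients, the Gaussian mechanism has a leakage rate that tends to zero as its variance grows. Corollary 1 thus measures the cost of omitting the clipping.

## IV. Consequences

### A. Effect of the Graph

For GFL with weights invariant under a transitive group of graph symmetries, all rows of $\Gamma$ have the same sum. By (3),

$$\lambda=\mu^2\sum_{t\ge1}(1-\mu)^{2t-2}\left((A^{2t})_{pp}-[(A^t)_{pp}]^2\right).$$

With uniform weights on closed neighbourhoods, the usual random walk estimates give the following values.

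| Graph | $\lambda$ |
|---|---|
| Complete | $\mu(P-1)/(P^2(2-\mu))$ |
| Square two-dimensional torus | of order $\mu/P+\mu^2\log(1/\mu)$ |
| Ring | of order $\mu/P+\mu^{3/2}$ |

On the last two graphs, adding servers eventually stops helping. For GFL, the lower bound also needs neither fresh samples nor knowledge of the sampling.

**Lemma 2 (Fixed losses).** For (1), Theorem 1 remains true, with $\eta$ replaced by $\mu\eta$, when each server has exactly $L$ agents, all of them always participate, and each holds one fixed quadratic loss.

*Proof.* See Appendix D. ∎

### B. Effect of the Algorithm

A different linear algorithm can lower $\lambda$ only as far as its speed allows. Run it without noise on the losses $\frac12\|w-\theta_m\|^2$ at server $m$, and write $w_{p,\tau+1}=\sum_mW_{pm}\theta_m$. The global minimizer has all weights equal to $1/P$.

**Corollary 2 (Speed and leakage).** If the off-diagonal entries of $W$ average at least $1/(2P)$, then $\lambda\ge(P-1)/(4P^2\tau)$.

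*Proof.* Since $W=-\sum_{t\le\tau}S_t$, Cauchy–Schwarz gives $\Gamma_{pm}\ge W_{pm}^2/\tau$ for $p\ne m$. Now use $\lambda\ge\mathbf 1^{\mathsf T}\Gamma\mathbf 1/P$ and convexity of the square. ∎

### C. Graph Homomorphic Perturbations

In [1], server $p$ draws $g_{p,i}$ with independent Laplace entries of variance $\sigma_g^2$. It adds $g_{p,i}$ on every outgoing link and sets $g_{pp,i}=-(1-a_{pp})g_{p,i}/a_{pp}$.

**Theorem 3 (Leakage of graph homomorphic perturbations).** Fix $A,M,L,\kappa$ and $\delta<1$. For every choice of $\sigma_g>0$, possibly depending on $n$,

$$\liminf_{n\to\infty}\frac{\epsilon(n)}n\ge\left(\frac{2P}{1+\Delta}-o(1)\right)\frac{M\Delta^2\lambda}2,$$

where $o(1)$ tends to zero with $\mu$.

*Proof.* See Appendix E. ∎

The noise that cancels in the network centroid is therefore far from the most private one.

The definition in [1] lists only the outgoing messages of one server, whereas our tests also use its incoming messages. Even with the narrower view, increasing $\sigma_g$ cannot drive $\epsilon$ to zero. For the two datasets in Appendix E, every message is $\sigma_g$ times a variable whose law does not involve $\sigma_g$. The second outgoing message has different variances under the two datasets. Hence [1, Theorem 2] needs an additional hypothesis, such as clipping.

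## V. Conclusion

We bounded the leakage of every local additive perturbation in a class of unclipped linear algorithms, and showed that echo cancellation attains the bound as the condition number tends to one. For GFL, the two bounds agree up to constants for every fixed $\kappa<1$. We have not found the exact constant at fixed $\kappa$, or a matching scheme for condition numbers of two or more. The lower bound does not apply to servers that share secret randomness.

## Appendix A. Secondary Result: A Form of Young's Inequality

Set $\chi(c)=c\log c-(1-c)\log(1-c)$. The sharp Young inequality [10], [11], iterated over several factors, states the following. If $c_m\ge0$, $\sum_mc_m=\alpha<1$, and the functions $f_m\ge0$ on $\mathbb R^d$ have integral at most one, then

$$\big\|f_1^{1-c_1}*\cdots*f_P^{1-c_P}\big\|_{1/(1-\alpha)}\le\exp\Big(\frac d2\Big[\sum_m\chi(c_m)-\chi(\alpha)\Big]\Big).\tag{5}$$

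**Lemma 3 (One frequency).** Let $q,f_1,\dots,f_P\ge0$ have integral at most one on $\mathbb R^M$ or $\mathbb C^M$, of real dimension $d$. Let $c_m\ge0$ sum to $\alpha\in(0,1)$, with $\sum_{m\ne p}c_m\le\theta\alpha$ for some $\theta<1$. Let $b_m$ be scalars that are nonzero whenever $c_m>0$. Then, for every $y$,

$$\begin{aligned}
&\frac1d\log\int q\Big(y+\sum_mb_mx_m\Big)^\alpha\prod_mf_m(x_m)^{1-c_m}\,dx\\
&\qquad\le-\alpha\log|b_p|+\frac12\sum_{m\ne p}c_m\left(\log\frac{c_m|b_p|^2}{(1-\theta)\alpha(1-\alpha)|b_m|^2}-1\right),
\end{aligned}$$

where terms with $c_m=0$ are omitted.

*Proof.* Variables with $c_m=0$ only shift $y$ and can be integrated last. For the others, substitute $b_mx_m$ for $x_m$, which contributes the factor $\prod_m|b_m|^{-dc_m}$. Apply Hölder's inequality with $\|q^\alpha\|_{1/\alpha}\le1$, and then (5).

For $m\ne p$, use $\chi(c_m)\le c_m\log c_m+c_m$. On $[c_p,\alpha]$ we have

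$$\chi'(c)=2+\log(c(1-c))\ge2+\log((1-\theta)\alpha(1-\alpha)).$$

Integrating this over an interval of length $\sum_{m\ne p}c_m$ bounds $\chi(c_p)-\chi(\alpha)$ and gives the result. ∎

## Appendix B. Proof of Theorem 1

We compare one dataset with $P$ neighbouring datasets, one for each server. We then average the $P$ privacy losses with weights that make the unknown noise densities cancel.

**Step 1: The datasets.** Let $x=(x_{p,i})$ be uniform on the cube $\mathcal C=[-M^{-1/2},M^{-1/2}]^{PMn}$, independently of the noise. Under $\mathsf P$, every loss is $\frac12\|w\|^2$. Under $\mathsf Q_p$, one agent of server $p$, selected in every round, instead has the loss

$$\tfrac12\|w\|^2+\tfrac\kappa2\|w-x_{p,i}\|^2$$

at iteration $i$. We regard $\mathsf P$ and $\mathsf Q_p$ as joint laws of $x$ and the transcript. Definition 1 holds for each $x$, so it holds for these laws in both directions.

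Put $X'_p=X_p-\Delta(\hat w_p-x_p)$. By Lemma 1,

$$X'_p=X_p-\Delta(S*X)_p+\Delta x_p+(\text{a linear function of }o).\tag{6}$$

At every server whose losses are unchanged, $X_m=(\hat h_m-h_m)-(\hat w_m-w_m)$. Under $\mathsf Q_p$, we have $X'_p=(\hat h_p-h_p)-(1+\Delta)(\hat w_p-w_p)$. Each of these depends only on that server's noise.

Consequently, $x$ and the pairs $(X_m,o_m)$ are independent under $\mathsf P$. The same holds under $\mathsf Q_p$ with $X'_p$ in place of $X_p$. The law of $(x,o,(X_m)_{m\ne p})$ is the same in both cases.

**Step 2: The likelihood ratios.** Given $o_p$, let $f_p$ be the Lebesgue density of the absolutely continuous part of the law of $X_p$ under $\mathsf P$. Define $q_p$ likewise for $X'_p$ under $\mathsf Q_p$, taking jointly measurable versions. Call $X_p$ *singular* if it falls in a Lebesgue null set, depending on $o_p$, that carries the remaining part of its law under $\mathsf P$.

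Under $\mathsf Q_p$, condition on all the noises. Since $S$ is strictly causal, (6) makes $X_p$ an invertible affine function of $x_p$. Thus $X_p$ is singular with $\mathsf Q_p$-probability zero, and by privacy with $\mathsf P$-probability at most $\delta$.

Let $\ell_p$ be the log-likelihood ratio of $\mathsf P$ to $\mathsf Q_p$, possibly $+\infty$. With the other variables fixed, the map $X_p\mapsto X'_p$ is triangular with unit diagonal. Hence, $\mathsf P$-almost surely off the singular set,

$$e^{-\ell_p}=q_p(X'_p)/f_p(X_p).\tag{7}$$

All expectations below are under $\mathsf P$.

**Step 3: Passing to frequencies.** For each of the $n$ roots of $\zeta^n=\eta$, write $X(\zeta)=\sum_{i=1}^n\zeta^iX_i$ and $S(\zeta)=\sum_{t\ge1}\zeta^tS_t$. Extend $X$ by zero after time $n$, and set

$$\omega_i=\sum_{k\ge1}\eta^k(S*X)_{i+kn},\qquad1\le i\le n.$$

Then $\sum_{i\le n}\zeta^i((S*X)_i+\omega_i)=S(\zeta)X(\zeta)$, so (6) becomes

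$$X'_p(\zeta)=X_p(\zeta)-\Delta\sum_mS_{pm}(\zeta)X_m(\zeta)+(\text{a function of }x+\omega\text{ and }o).\tag{8}$$

Each $S_t$ occurs at most once in $\omega_i$. If the entries of $X$ are bounded by $\sigma$, those of $\omega$ are therefore bounded by $\eta\Theta\sigma$. In that case $x+\omega$ leaves $\mathcal C$ with probability at most $nPM^{3/2}\eta\Theta\sigma\le\delta$.

Let $\mathcal E$ be the event that $x+\omega\in\mathcal C$ and no $X_p$ is singular. Then

$$\mathsf P(\mathcal E^c)\le2\delta+P\delta\le3P\delta.\tag{9}$$

Given $(X,o)$, the law of $x+\omega$ restricted to $\mathcal C$ is dominated by the uniform law. To bound the expectation on $\mathcal E$ of a nonnegative function of $(x+\omega,o,X)$, it is thus enough to bound it with $x+\omega$ replaced by an arbitrary constant. We do so, and we also condition on $o$.

**Step 4: An exponential moment.** Put $\theta=\Delta\Theta$. Let $u^0$ be the positive unit eigenvector of $\Gamma(r)$, and set

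$$u=\sum_{k\ge0}(\Delta N)^ku^0,\qquad\pi_p=u_p^2/\|u\|^2,\qquad\ell=\sum_p\pi_p\ell_p .$$

Since $\|N\|\le\Theta$, we have $\|u\|\le(1-\theta)^{-1}$. Entrywise, $u\ge u^0$ and $\Delta Nu\le u$. We claim that, for every $\alpha\in(0,1)$,

$$\mathbb E\big[e^{-\alpha\ell}\mathbf 1_{\mathcal E}\big]\le e^{\delta-\alpha(1-\alpha)\rho}.\tag{10}$$

Choose one root $\zeta_j$ from each conjugate pair, together with the real roots. The blocks $X_m(\zeta_j)$ form a real linear coordinate system, and the ratio (7) is unchanged in these coordinates. Factor $f_m=\prod_jf_{m,j}$ and $q_p=\prod_jq_{p,j}$ into successive conditional densities, with the total mass placed in the first factor. For $m\ne p$, define

$$c_{pm,j}=\alpha(1-\alpha)(1-\theta)^3\Delta^2|S_{pm}(\zeta_j)|^2\,\frac{u_m}{u_p},$$

and put $c_{pp,j}=\alpha-\sum_{m\ne p}c_{pm,j}$. From $|S_{pm}(\zeta)|^2\le\Theta N_{pm}$ and the symmetry of $S$,

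$$\sum_{m\ne p}c_{pm,j}\le\theta\alpha,\qquad\pi_pc_{pm,j}=\pi_mc_{mp,j}.\tag{11}$$

Let $\Phi_p$ be zero if some $X_m$ is singular, and otherwise let

$$\Phi_p=\prod_j\Big(q_{p,j}^{\alpha}\prod_mf_{m,j}^{-c_{pm,j}}\Big),$$

with $q_{p,j}$ evaluated at $X'_p$ and $f_{m,j}$ at $X_m$. By (11), $\sum_p\pi_pc_{pm,j}=\alpha\pi_m$. Hence $\prod_p\Phi_p^{\pi_p}=e^{-\alpha\ell}$ off the singular sets. By Hölder's inequality, it suffices to bound $\sum_p\pi_p\log\mathbb E\Phi_p$.

We compute $\mathbb E\Phi_p$ by integrating the blocks from last to first. By (8), fixing the earlier blocks of all the $X_m$ fixes the earlier blocks of $X'_p$. Each integration is therefore an instance of Lemma 3, with $b_p=1-\Delta S_{pp}(\zeta_j)$ and $b_m=-\Delta S_{pm}(\zeta_j)$. Since $|b_p|\le1+\theta$, its contribution to the logarithm, per real dimension, is at most

$$-\alpha\log|1-\Delta S_{pp}(\zeta_j)|+\frac12\sum_{m\ne p}c_{pm,j}\Big(\log\frac{u_m}{u_p}-1\Big).$$

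After averaging with the weights $\pi_p$, the terms $\log(u_m/u_p)$ cancel by (11). Summing over all $n$ roots gives

$$\begin{aligned}
\sum_p\pi_p\log\mathbb E\Phi_p\le{}&-\alpha M\sum_p\pi_p\sum_\zeta\log|1-\Delta S_{pp}(\zeta)|\\
&-\frac{\alpha(1-\alpha)(1-\theta)^3M\Delta^2}2\sum_{p\ne m}\frac{u_pu_m}{\|u\|^2}\sum_\zeta|S_{pm}(\zeta)|^2.
\end{aligned}\tag{12}$$

The power series $\log(1-\Delta S_{pp}(z))$ has no constant term, and its coefficients have absolute sum at most $-\log(1-\theta)\le\log2$. Summation over the roots keeps only the degrees divisible by $n$. The first term on the right of (12) is thus at most $Mn\eta\log2$.

For the second term, Parseval's identity gives

$$\frac1n\sum_\zeta|S_{pm}(\zeta)|^2=\sum_{k=1}^n\Big(\sum_{t\equiv k\bmod n}r^tS_{pm,t}\Big)^2\ge\Gamma_{pm}(r)-\eta N_{pm}^2,$$

because every cross term contains an index larger than $n$. The sum over $p\ne m$ in (12) is therefore at least $n\big((1-\theta)^2\lambda(r)-\eta\Theta^2\big)$. The two errors in (12) total at most $Mn\eta\le\delta$, which proves (10).

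**Step 5: The privacy parameter.** The two directions of Definition 1 give

$$\mathbb E(1-e^{\epsilon-\ell_p})_+\le\delta,\qquad\mathbb E\min(e^{-\ell_p},e^\epsilon)\ge1-\delta.\tag{13}$$

Let $\bar\ell_p$ be $\ell_p$ truncated to $[-\epsilon,\epsilon]$, and put

$$\bar\ell=\sum_p\pi_p\bar\ell_p,\qquad\Psi=\mathbf 1_{\mathcal E}\prod_pe^{-(\ell_p-\epsilon)_+}\in[0,1].$$

Then $e^{-\alpha\ell}\mathbf 1_{\mathcal E}\ge\Psi e^{-\alpha\bar\ell}$. By (9) and (13), $\mathbb E\Psi\ge1-4P\delta\ge1/2$. Since $\delta+\log2<1$, (10) yields $\epsilon\ge(1-\alpha)\rho-1/\alpha$. For $\rho>1$, take $\alpha=\rho^{-1/2}$. For $\rho\le1$, the first claim is trivial.

Now let $\epsilon\le1$. We have $e^{-\bar\ell_p}\ge\min(e^{-\ell_p},e^\epsilon)$, and $e^{-t}\le1-t+t^2$ on $[-1,1]$. By (13), $\mathbb E\bar\ell_p\le\epsilon^2+\delta$. Also,

$$\Psi e^{-\bar\ell/2}\ge1-\tfrac12\bar\ell-\tfrac32(1-\Psi).$$

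Taking $\alpha=1/2$ in (10), we obtain for $\delta\le\epsilon^2/(60P)$ that

$$e^{-\rho/4}\ge1-\tfrac12\epsilon^2-7P\delta\ge1-0.62\,\epsilon^2\ge e^{-\epsilon^2}.$$

This is the second claim. ∎

## Appendix C. Proof of Theorem 2

Put $\vartheta=\sqrt{\kappa\Theta}$. The symmetric irreducible matrix $(1-\vartheta^2)\Gamma/\lambda+\kappa N$ has norm at most one. Its positive eigenvector $u$, scaled so that $\min_pu_p=1$, therefore satisfies

$$\Gamma u\le\frac{\lambda u}{1-\vartheta^2},\qquad\kappa Nu\le u.$$

Choose $\sigma_p=\sigma_0\sqrt{u_p}$, with $\sigma_0$ to be fixed below. By Cauchy–Schwarz,

$$\kappa\sum_mN_{pm}\sigma_m\le\vartheta\sigma_p.\tag{14}$$

Write $\phi_{p,i}=\nabla J_{p,i}(w_{p,i})-w_{p,i}$ and $Z=\xi+\phi$. Under (4), the states and messages are those of the noiseless network with gradients $C_ps_p+Z_p$. The transcript is thus a fixed function of $Z$, and it suffices to prove that $Z$ is private. Moreover,

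$$w_p=\sum_{m\ne p}S_{pm}*Z_m+S_{pp}*\phi_p=\sum_{m\ne p}S_{pm}*\xi_m+\sum_mS_{pm}*\phi_m.\tag{15}$$

By the first equality, $\phi_{p,i}$ is determined by the past of $Z$ and the data of server $p$. Given that past, $Z_{p,i}$ is Gaussian with mean $\phi_{p,i}$.

Change one agent of server $p$. Let $w'_p,\phi'_p$ be computed from the same $Z$ and the changed data, and put $e=\phi_p-\phi'_p$. With sequence norms taken in $\ell^2$ over $1\le i\le n$, the privacy loss is

$$\frac{\|e\|^2}{2\sigma_p^2}+\sum_i\frac{\langle e_i,\xi_{p,i}\rangle}{\sigma_p^2}.\tag{16}$$

The map $w\mapsto\nabla J_{p,i}(w)-w$ is $\kappa$-Lipschitz and has norm at most one at zero. Changing one agent alters it by at most $\Delta\|w\|+2/L$. Since $w_p-w'_p=S_{pp}*e$, we get

$$(1-\vartheta^2)\|e\|\le\Delta\|w_p\|+2\sqrt n/L .$$

Define $R=\max_p\|w_p\|/\sigma_p$ and $U=\max_p\|\sum_{m\ne p}S_{pm}*\xi_m\|/\sigma_p$. By (14) and the second equality in (15),

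$$R\le U+\vartheta R+\Theta\sqrt n/\sigma_0.$$

Combining the last two displays gives

$$\frac{\|e\|}{\sigma_p}\le\frac{\Delta\,\big[U+(\Theta+2/\kappa)\sqrt n/\sigma_0\big]}{(1-\vartheta)(1-\vartheta^2)}.\tag{17}$$

The law of $U$ does not depend on $\sigma_0$, $L$ or the data. By the ergodic theorem for Gaussian moving averages, $U^2/n$ converges in probability to

$$M\max_p\frac{(\Gamma u)_p}{u_p}\le\frac{M\lambda}{1-\vartheta^2}<\frac{M\lambda}{1-\vartheta}.$$

For large $\sigma_0$ and all large $n$, the square of the bracket in (17) is therefore at most $nM\lambda/(1-\vartheta)$ with probability at least $1-\delta/2$. On that event, $\|e\|^2/(2\sigma_p^2)\le\bar\rho$.

The sum in (16) is a martingale with conditionally Gaussian increments and total conditional variance $\|e\|^2/\sigma_p^2$. By the exponential martingale bound, the probability that it exceeds $2\sqrt{\bar\rho\log(2/\delta)}$ while this variance is at most $2\bar\rho$ is at most $\delta/2$. Thus (16) exceeds $\epsilon$ with probability at most $\delta$, which implies Definition 1. ∎

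## Appendix D. Proof of Lemma 2

We modify Steps 1–3 of Appendix B. Put $\beta=1-\mu$. Let $v\in(\mathbb R^M)^P$ be uniform on the centred cube of half-width $\mu/(3\sqrt M)$, and set $\bar w=Av$ and $b=(I-\beta A)v/\mu$.

Under $\mathsf P$, all agents of server $m$ hold $\frac12\|w-b_m\|^2$. Under $\mathsf Q_p$, one agent of server $p$ adds $\frac\kappa2\|w-\bar w_p\|^2$ to its loss. Assumption 1 holds because $\|b_m\|\le2/3$ and $\|\bar w_p\|\le1/3$.

Redefine $X_m=\hat h_m-\hat w_m+b_m$ and $X'_p=X_p-\Delta(\hat w_p-\bar w_p)$. They are the same functions of the noise as in Step 1. By (3), the response to the constant input $-b$ is $\bar w-x_i$, where

$$x_i=(\beta A)^{i-1}Av.$$

Hence (6) holds with this $x$. Likewise, $\omega_i=(\beta A)^{i-1}Av'$, where

$$v'=-\mu\sum_{k\ge1}\sum_{j=1}^n\eta^k(\beta A)^{kn-j}X_j .$$

If the entries of $X$ are bounded by $\sigma$, those of $v'$ are bounded by $\eta\sigma$. With the reduced value of $\eta$, the vector $v+v'$ then leaves its cube with probability at most $\delta$. Step 3 therefore applies with $v+v'$ in place of $x+\omega$.

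It remains to bound the singular parts. Let $\nu_{p,j}$ be the $\mathsf P$-probability that $(X_{p,1},\dots,X_{p,j})$ is singular for its own law given $o_p$, with $\nu_{p,0}=0$. Fix a neighbour $m$ of $p$.

Under $\mathsf Q_p$, condition on $o$, on $X'_p$, on $v_k$ for $k\ne m$, and on $X_k$ for $k\ne p,m$. By (6), $(X_{p,1},\dots,X_{p,j})$ is a triangular affine function of $(v_m,X_{m,1},\dots,X_{m,j-1})$. Its diagonal entries are $-\Delta a_{pm}$ and $-\mu\Delta a_{pm}$, so it is invertible.

Thus the event that the first $j$ terms of $X_p$ are singular, while the first $j-1$ terms of $X_m$ are not, has $\mathsf Q_p$-probability zero. Privacy and independence under $\mathsf P$ give

$$\nu_{p,j}(1-\nu_{m,j-1})\le\delta.$$

By induction, $\nu_{p,j}\le2\delta$ for all $p$ and $j$. Hence $\mathsf P(\mathcal E^c)\le2\delta+2P\delta\le3P\delta$, as in (9). Steps 4 and 5 are unchanged. ∎

## Appendix E. Proof of Theorem 3

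Compare the dataset in which every loss is $\frac12\|w\|^2$ with the one in which an always selected agent of server $p$ holds $\frac{1+\kappa}2\|w\|^2$. Put $\beta=1-\mu$ and $\beta'=\beta-\mu\Delta$. With $y_{p,i}=\psi_{p,i}+g_{p,i}$, recursion (1) reads

$$w_{p,i+1}=\psi_{p,i}+(Ay_i)_p-y_{p,i}.$$

Each dataset therefore determines $\psi_p$ from the transcript. The difference $e_i$ between the two values of $\psi_{p,i}$, and the models under the first dataset, satisfy

$$e_i=\beta'e_{i-1}+\mu\Delta w_{p,i},\qquad w_{i+1}=\beta Aw_i-(I-A)g_i.$$

With $b=\sigma_g/\sqrt2$, the privacy loss is

$$\ell=\frac1b\sum_{i\le n}\big(\|g_{p,i}+e_i\|_1-\|g_{p,i}\|_1\big).$$

Its law does not depend on $\sigma_g$. Both recursions are stable, and $e_i$ is independent of $g_{p,i}$. The ergodic theorem gives

$$\ell/n\to M\,\mathbb E\big[\,|e|/b+\exp(-|e|/b)-1\big]\tag{18}$$

in probability, where $e$ is one coordinate of the stationary version of $e_i$. By the first inequality in (13), $\liminf_n\epsilon(n)/n$ is at least this limit.

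Let $(a_j,v_j)$ be orthonormal eigenpairs of $A$, with $a_1=1$ and $|a_j|<1$ for $j\ge2$. Then

$$\frac{\mathbb Ee^2}{\sigma_g^2}=\mu^2\Delta^2\int_{|z|=1}\frac1{|1-\beta'z|^2}\sum_{j\ge2}\frac{v_j(p)^2(1-a_j)^2}{|1-\beta a_jz|^2}\,\frac{|dz|}{2\pi}.$$

As $\mu\to0$, the Poisson kernel $(1-\beta'^2)/|1-\beta'z|^2$ concentrates at $z=1$. The sum converges uniformly to a continuous function whose value there is $1-1/P$. Hence

$$\frac{\mathbb Ee^2}{\sigma_g^2}\sim\frac{\mu\Delta^2(P-1)}{2P(1+\Delta)}.$$

Since $e$ is a linear combination of independent Laplace variables, $\mathbb Ee^4\le6(\mathbb Ee^2)^2$. Taylor's formula then shows that the limit in (18) is $M\,\mathbb Ee^2/\sigma_g^2+O(\mu^{3/2})$.

Finally, $(A^t)_{pm}\to1/P$ and (3) give $\lambda\sim\mu(P-1)/(2P^2)$. Dividing the limit in (18) by $M\Delta^2\lambda/2$ completes the proof. ∎

## References

[1] E. Rizk, S. Vlaski, and A. H. Sayed, "Privatized graph federated learning," arXiv:2203.07105, 2022.

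[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. Vlaski and A. H. Sayed, "Graph-homomorphic perturbations for private decentralized learning," arXiv:2010.12288, 2020.

[4] E. Rizk, S. Vlaski, and A. H. Sayed, "Enforcing privacy in distributed learning with performance guarantees," arXiv:2301.06412, 2023.

[5] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," arXiv:1512.00369, 2015.

[6] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, 2011.

[7] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, and R. Guerraoui, "The privacy power of correlated noise in decentralized learning," *ICML*, 2024.

[8] A. Rodio, Z. Chen, and E. G. Larsson, "Optimizing privacy-utility trade-off in decentralized learning with generalized correlated noise," arXiv:2501.14644, 2025.

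[9] J.-F. Cardoso, "Blind signal separation: statistical principles," *Proc. IEEE*, 1998.

[10] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, 1975.

[11] H. J. Brascamp and E. H. Lieb, "Best constants in Young's inequality, its converse, and its generalization to more than three functions," *Adv. Math.*, 1976.

[12] E. H. Lieb, "Proof of an entropy conjecture of Wehrl," *Comm. Math. Phys.*, 1978.

[13] V. Anantharam, V. Jog, and C. Nair, "Unifying the Brascamp–Lieb inequality and the entropy power inequality," arXiv:1901.06619, 2019.

[14] J. Zander, "Performance of optimum transmitter power control in cellular radio systems," *IEEE Trans. Veh. Technol.*, 1992.

[15] D. Bini, "Parallel solution of certain Toeplitz linear systems," *SIAM J. Comput.*, 1984.

[16] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning, Part I," *IEEE Trans. Signal Process.*, 2019.

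[17] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.
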